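# Rapid mixing of randomized point exchange for quadrature in reproducing kernel Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study equal-weight kernel quadrature obtained by exchanging one of $N$ nodes at a time. The new node is drawn at random, so that the method is the heat-bath chain for the Gibbs weight $\exp(-\beta N^2g/2)$, where $g$ is the squared worst-case error. We consider any probability measure and any measurable kernel with $K(y,y)\le1$ and a separable reproducing kernel Hilbert space. We prove that the chain mixes in $O(N\log N)$ exchanges from any initial nodes if $\beta\le c/\log N$, with absolute constants. The order $1/\log N$ is sharp: for large $N$ and $\beta\ge400/\log N$, there are a kernel and a measure, depending on $N$ and $\beta$, for which $\exp(N^{1/4})$ exchanges do not suffice. For the Gaussian kernel on a bounded domain, $O(N\log N)$ exchanges with $\beta=c/\log N$ give the worst-case error $N^{-1}$, up to logarithmic factors, with high probability. Our theorem also gives rapid mixing for every Ising model whose zero-diagonal interaction matrix has largest eigenvalue at most $c/\log N$.

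**Keywords** kernel quadrature, worst-case error, point exchange, Gibbs measure, mixing time

## 1. Introduction

In a reproducing kernel Hilbert space (RKHS), the worst-case error of a quadrature formula is an explicit but non-convex function of the nodes. Oshiro and Tanaka [1] proposed to keep $N$ equally weighted nodes and to improve them by exchanging one node at a time. They proved that $O(N\log N)$ exchanges give the error $O(N^{-1/2})$, which is the Monte Carlo order.

Rouault, Bardenet and Maïda [2] proposed instead to draw the nodes from a Gibbs measure whose energy is the squared error. The two ideas fit together, because the natural Markov chain for such a measure is a point-exchanging method with random choices. This leads to the following questions.

1. Can exchanges of single nodes be guaranteed to beat the Monte Carlo order from arbitrary initial nodes, in an infinite-dimensional RKHS?
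2. Can the Gibbs measure be sampled efficiently at a temperature low enough for this purpose?
3. At what temperature does non-convexity begin to trap the nodes?

In this paper, we answer these questions for the class of bounded kernels on arbitrary domains. Our main result is that the chain mixes in $O(N\log N)$ steps when the inverse temperature is at most $c/\log N$ (Theorem 4). Nothing is assumed about the dimension, the smoothness or the rank of the kernel. The error then obeys a bound in terms of the eigenvalues of the kernel (Theorem 5). We also show that the range of temperatures is optimal for this class, up to a constant factor (Theorem 11).

The main tool is a corrected mean-field variational formula for the logarithm of the partition function. Its error is an arbitrarily high negative power of $N$ when $c$ is small, and its functional is still convex.

## 2. Preliminaries

Throughout, $N\ge2$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. We write $\mathrm{KL}$ for relative entropy and $\|\cdot\|_{\rm TV}$ for total variation distance.

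**Definition 1** Let $(E,\mu)$ be a probability space. Let $K$ be a measurable positive semidefinite kernel with $K(y,y)\le1$, whose RKHS is separable. Put $m_\mu=\int K(\cdot,y)\,d\mu(y)$. The squared worst-case error of the nodes $x\in E^N$ is

$$
g_\mu(x)=\Big\|\frac1N\sum_{i=1}^NK(\cdot,x_i)-m_\mu\Big\|^2 .
$$

We denote by $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of the integral operator of $K$ on $L^2(\mu)$. Their sum is at most $1$.

**Definition 2** An *$\varepsilon$-model* consists of probability spaces $(E_i,\mu_i)$, $1\le i\le N$, and measurable maps $\phi_i$ from $E_i$ to a separable real Hilbert space, with $\|\phi_i\|^2\le\varepsilon$ everywhere. Its Gibbs measure is

$$
\Pi(dx)=\frac{w(x)}{Z}\prod_{i=1}^N\mu_i(dx_i),\qquad w(x)=\exp\Big(-\frac12\Big\|\sum_{i=1}^N\phi_i(x_i)\Big\|^2\Big).
$$

Its *heat-bath chain* $P$ chooses $i$ uniformly and redraws $x_i$ from its conditional distribution given the other coordinates.

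For a finite set $\Omega$, we give $\mathbb C^\Omega$ the maximum norm $\|\cdot\|$, and use the same symbol for the induced operator norm. The symbol $|\cdot|$ denotes the Euclidean or spectral norm. For a matrix $V$, let $[V]$ be the largest Euclidean length of a row. We use the complex Grothendieck inequality in the following form (see [3]).

**Theorem 3** Let $b$ be a bilinear form on $\mathbb C^\Omega$ with $|b(u,u')|\le\|u\|\|u'\|$. If $V,V'$ are complex $\Omega\times m$ matrices with columns $v_\alpha,v'_\alpha$, then

$$
\Big|\sum_{\alpha=1}^m b(v_\alpha,v'_\alpha)\Big|\le2[V][V'].
$$

## 3. Existing methods

### 3.1 Point exchange and vertex moving

The first method of [1] uses directional derivatives of $g_\mu$ to select the outgoing and incoming nodes. Its bound on $g_\mu$ tends to $4/N$. The second method moves a random node along the gradient, and no error bound is given for it. Chen et al. [4] later studied stationary points of $g_\mu$ and a noisy gradient descent for finding them.

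### 3.2 Kernel thinning

Kernel thinning [5, 6] selects nodes from a larger sample by random balancing, in the manner of the self-balancing walk [7]. Its errors are comparable to those of Section 5.2. Thus we do not claim that these orders of error are new. Our concern is whether exchanges reach them, and how quickly.

### 3.3 Gibbs measures

Concentration of the error under kernel Gibbs measures is proved in [2], where sampling is done by a Markov chain without a mixing guarantee.

General criteria for rapid mixing include Dobrushin's condition and, for Ising models, the condition that the spectrum of the interaction lies in an interval of length less than one [8, 9]. One or a few negative outliers are allowed in [10–12], partly with modified algorithms.

Kondratiev, Kuna and Ohlerich [13] proved a spectral gap for birth-and-death dynamics at all densities when $1-e^{-\beta K}$ is positive definite. See [14] for recent developments. This is the closest result in spirit to ours, but its hypothesis does not follow from positive definiteness of $K$.

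### 3.4 Problems in the existing methods

In our normalization, every pair of nodes interacts with strength of order $\beta$. This causes two difficulties.

1. For a fixed kernel, conditions on the total influence or on the width of the spectrum require $\beta=O(1/N)$. In that range, the bound (2) below has only the Monte Carlo order.
2. For a kernel of infinite rank, the number of large eigenvalues of the interaction is unbounded as $\beta N\to\infty$. Results for a few outliers therefore do not apply.

## 4. Proposed method

### 4.1 Randomized point-exchanging method

**Algorithm 1** Fix $\beta>0$ and any $x^{(0)}\in E^N$. At each step, choose $i$ uniformly and replace $x_i$ by a point $y$ drawn from the distribution proportional to

$$
\exp\Big[-\beta\Big(\sum_{j\ne i}K(x_j,y)+\frac12K(y,y)-Nm_\mu(y)\Big)\Big]\mu(dy).
$$

This is the heat-bath chain for $\mu_i=\mu$ and $\phi_i(y)=\sqrt\beta\,(K(\cdot,y)-m_\mu)$. These data form a $4\beta$-model with $w=\exp(-\beta N^2g_\mu/2)$.

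We count exchanges and assume that each one-point draw is exact. When $E$ is finite, a draw takes one pass over $E$, as does the search over a grid in [1].

**Theorem 4** There are absolute constants $c_0,C_0>0$ such that the heat-bath chain of every $\varepsilon$-model with $\varepsilon\le c_0/\log N$ satisfies

$$
\sup_x\|P^t(x,\cdot)-\Pi\|_{\rm TV}\le N\exp\Big(-\frac{t}{C_0N}\Big)\qquad(t\ge0).\tag{1}
$$

The order $N\log N$ cannot be improved in general. If the $\mu_i$ have no atoms, every coordinate must be selected before the chain can mix.

**Theorem 5** In the setting of Definition 1, let $0<\beta\le c_0/(4\log N)$ and $r>0$. For all initial nodes, the output of Algorithm 1 after $t$ steps satisfies

$$
g_\mu(x^{(t)})\le\frac{2}{\beta N^2}\Big(\sum_{j\ge1}\log(1+\beta N\lambda_j)+1+r\Big)\tag{2}
$$

with probability at least $1-e^{-r}-Ne^{-t/(C_0N)}$.

We first treat finite state spaces. Let $\Omega$ be a disjoint union of at most $N$ sets $\Omega_i$, called *sites*, each with $q\ge2$ elements. Let $\Phi$ be a real $\Omega\times m$ matrix with $[\Phi]^2\le\varepsilon$, and put $A=\Phi\Phi^T$.

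A configuration $x$ selects one element of each site, and $1_x\in\mathbb R^\Omega$ is its indicator vector. For $h\in\mathbb R^\Omega$, consider the probability measure

$$
\Pi^h(x)=Z(h)^{-1}\exp\Big(h\cdot1_x-\frac12\,1_x^TA1_x\Big).
$$

Conditioning on some sites gives a measure of the same kind, with fewer sites and another $h$.

Let $\mathcal P$ be the set of $p\in\mathbb R^\Omega$ whose restriction $p^i$ to each site is a probability vector. Put $\mathrm{Ent}(p)=\sum_ap_a\log p_a$. Let $\Sigma=\Sigma(p)$ be the block diagonal matrix with blocks $\mathrm{diag}(p^i)-p^i(p^i)^T$. Both theorems rest on the next lemma.

**Lemma 6** There are absolute constants $0<c_1\le1/20000$ and $C_1>0$ with the following property. Put

$$
\delta=1200\varepsilon,\qquad\eta=C_1N^2e^{-c_1/\varepsilon},
$$

and assume $\varepsilon\le c_1$ and $\eta\le1/10$. Then there is a continuous function $\gamma$ on $\mathcal P$ such that, with

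$$
\Gamma(p)=\mathrm{Ent}(p)+\frac12p^TAp+\gamma(p),\qquad W(h)=\max_{p\in\mathcal P}\{h\cdot p-\Gamma(p)\},\tag{3}
$$

the following statements hold.

(a) The function $\gamma+\delta\,\mathrm{Ent}$ is convex, and $0\le\gamma(p)\le\log\det(I+\Phi^T\Sigma(p)\Phi)$.

(b) The function $W$ is smooth, and the maximizer $p=\nabla W(h)$ has positive entries. For all $h$ and $a\in\Omega$,

$$
\Big|\frac{p_a(1-p_a)}{\partial_a^2W(h)}-1\Big|\le\eta.\tag{4}
$$

We explain the idea of the proof. If $A$ is replaced by $\tau A$, the exact correction to the mean-field functional satisfies $\partial_\tau\gamma=\frac12\mathrm{tr}(A\nabla^2\log Z)$. This viewpoint comes from the Plefka expansion [15] and Wetterich's flow equation [16].

For our sign of the interaction, the equation is backward parabolic. We solve it approximately by iterating on shrinking complex strips and stopping after about $1/\varepsilon$ steps, as in averaging theory [17]. The function $\log Z$ satisfies (4) with no error. In Section 4.3, we show conversely that (4) forces $W$ to be close to $\log Z$.

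### 4.2 Construction of the correction

Assume $\varepsilon\le1$. For $0<\rho\le0.4$, let

$$
\mathcal S_\rho=\{\theta\in\mathbb C^\Omega:\|\mathrm{Im}\,\theta\|<\rho\}.
$$

For $\theta\in\mathcal S_{0.4}$, $u\in\mathbb C^\Omega$ and $a\in\Omega_i$, define

$$
p_a(\theta)=\frac{e^{\theta_a}}{\sum_{b\in\Omega_i}e^{\theta_b}},\qquad u^\circ_a=u_a-\sum_{b\in\Omega_i}p_bu_b .
$$

The denominator has argument in $(-0.4,0.4)$ and modulus at least $\cos(0.4)\sum_b|e^{\theta_b}|$. Hence

$$
|p_a(\theta)|\le1.1\,p_a(\mathrm{Re}\,\theta),\qquad\mathrm{Re}\,p_a\ge\tfrac23|p_a|.\tag{5}
$$

We write $D$ for differentiation in $\theta$. With entrywise squares, we have

$$
Dp[u]=\Sigma u=(p_au_a^\circ)_a,\qquad D^2p[u,u]=\Sigma\,(u^\circ)^2.\tag{6}
$$

A matrix $B$ is called *compatible* at $\theta$ if $\Sigma B=(\Sigma B)^T$. The next lemma uses the sign of the interaction. Its bounds on $V$ do not involve the norm of $A$.

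**Lemma 7** Let $\theta\in\mathcal S_{0.4}$ and $\tau\in[0,1]$. Let $B$ be compatible with $\|B\|\le1/50$. Then $M=I+B+\tau A\Sigma$ is invertible, $\|M^{-1}\|\lesssim N$, and $G=\Sigma M^{-1}$ is symmetric. Moreover, $V=M^{-1}\Phi$ satisfies

$$
[V]\le2\sqrt\varepsilon,\qquad[V-V']\lesssim\sqrt\varepsilon\,\|B-B'\|,
$$

where $V'$ corresponds to another such matrix $B'$.

**Proof** Put $\|u\|_\theta^2=\sum_a|p_a||u_a^\circ|^2$. Since $u^*\Sigma u=\sum_ap_a|u_a^\circ|^2$, (5) gives $\mathrm{Re}\,u^*\Sigma u\ge\frac23\|u\|_\theta^2$.

Let $X$ be any compatible matrix. The absolute sum of row $a$ of $\Sigma X$ is at most $3|p_a|\|X\|$. By symmetry, the same holds for column $a$. Also, $\Sigma X$ annihilates, on both sides, the vectors that are constant on each site. We may therefore center both arguments, and the Cauchy–Schwarz inequality gives

$$
|u^*\Sigma Xu'|\le3\|X\|\,\|u\|_\theta\|u'\|_\theta.\tag{7}
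$$

Put $R=(I+B)^{-1}$ and $H=I+\tau\Phi^T\Sigma R\Phi$. By the Neumann series, $R-I$ is compatible and has norm at most $1/49$. Thus (7) implies

$$
\mathrm{Re}\,z^*Hz\ge|z|^2+\frac\tau2\|\Phi z\|_\theta^2 .
$$

In particular, $|H^{-1}|\le1$. If $z=H^{-1}y$ or $z=(H^*)^{-1}y$, then the left side is at most $|z||y|$. Therefore

$$
\tau\|\Phi z\|_\theta^2\le|y|^2/2.\tag{8}
$$

The Woodbury formula gives

$$
M^{-1}=R-\tau R\Phi H^{-1}\Phi^T\Sigma R,\qquad V=R\Phi H^{-1}.\tag{9}
$$

Since $|\Phi^T\Sigma u|\lesssim N\sqrt\varepsilon\|u\|$, the bounds on $M^{-1}$ and $V$ follow. The matrices $\Sigma R$ and $H$ are symmetric, and hence so is $G$.

Finally, $\|R-R'\|\le2\|B-B'\|$ and

$$
H^{-1}-H'^{-1}=\tau H^{-1}\Phi^T\Sigma(R'-R)\Phi H'^{-1}.
$$

By (7) and (8), this matrix has spectral norm at most $\frac32\|R-R'\|$. The bound on $V-V'$ follows from (9). (QED)

A holomorphic map $F:\mathcal S_\rho\to\mathbb C^\Omega$ is called *admissible* if it satisfies the following conditions.

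1. It is real on $\mathbb R^\Omega$, and is unchanged when a real constant is added to $\theta$ on one site.
2. $\|DF\|\le1/50$ everywhere.
3. $\Sigma F$ is the gradient of a holomorphic function.

By (6), the second derivative of the function in condition 3 is $u^T\Sigma\,DF\,u'+F\cdot D^2p[u,u']$. It follows that $DF$ is compatible.

Given $\tau$, define $M,G,V$ by Lemma 7 with $B=DF$. Let $v_\alpha$ be the columns of $V$, and put

$$
s=\sum_\alpha(v_\alpha^\circ)^2,\qquad
\mathcal LQ=\frac12\sum_\alpha D^2Q[v_\alpha,v_\alpha]-\frac12DQ[s],\qquad
Y[F]=\frac s2-\mathcal LF.
$$

Here $\mathcal L$ acts on each component of a vector-valued function. Centering the columns multiplies $[V]$ by at most $3$, so $\|s\|\le36\varepsilon$.

**Lemma 8** For admissible $F$, we have

$$
\nabla_\theta\,\tfrac12\mathrm{tr}(AG)=\Sigma\,Y[F].\tag{10}
$$

Now let $F=F_\tau$ be a family of admissible maps that is smooth in $(\tau,\theta)$. Fix $a\in\Omega$, and put $f=Y[F]-\partial_\tau F$ and $Q=G_{aa}-p_a(1-p_a)$. Then

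$$
(\partial_\tau+\mathcal L)Q=D(Gf)_a[M^{-1}e_a]+(2p_a-1)(Gf)_a-DQ[M^{-1}f],\tag{11}
$$

where $e_a$ is the coordinate vector.

**Proof** We use the local coordinates

$$
h=\theta+\tau Ap(\theta)+F(\theta),\tag{12}
$$

whose Jacobian is $M$. Then $\partial p/\partial h=G$. Put $\Delta=\sum_{b,c}A_{bc}\partial_{h_b}\partial_{h_c}$. The derivative of $\theta$ along column $\alpha$ of $\Phi$ is $v_\alpha$. Thus (6) gives $\Delta p=\Sigma(s+\Delta\theta)$.

Applying $\Delta$ to (12), we obtain

$$
0=(I+DF)\Delta\theta+\tau A\Sigma(s+\Delta\theta)+\sum_\alpha D^2F[v_\alpha,v_\alpha].
$$

Equivalently,

$$
M(s+\Delta\theta)=2Y[F].\tag{13}
$$

Because $\partial p/\partial h$ is symmetric, $\nabla_h\mathrm{tr}(AG)=\Delta p=2GY[F]$. Multiplication by $M^T$ proves (10), since $M^TG=(GM)^T=\Sigma$.

For (11), consider the operator

$$
\mathcal A=\partial_\tau|_h+(Ap)\cdot\nabla_h+\tfrac12\Delta .
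$$

By (12), $\partial_\tau\theta|_h=-M^{-1}(Ap+\partial_\tau F)$. Together with (13), this gives $\mathcal A\theta=M^{-1}f-s/2$. Hence, for any smooth function $U(\tau,\theta)$ that is holomorphic in $\theta$,

$$
\mathcal AU=(\partial_\tau+\mathcal L)U+DU[M^{-1}f].\tag{14}
$$

By (6), $\mathcal Lp=0$, so $\mathcal Ap=Gf$. Differentiating component $a$ of this identity in $h_a$ gives

$$
\mathcal AG_{aa}=\partial_{h_a}(Gf)_a-(GAG)_{aa}.
$$

The product rule gives

$$
\mathcal A(p_a^2)=2p_a(Gf)_a+(GAG)_{aa}.
$$

Therefore $\mathcal AQ=\partial_{h_a}(Gf)_a+(2p_a-1)(Gf)_a$. Now (14) proves (11). (QED)

For $a\in\Omega$, let $\omega_a(\theta)$ be the value of $p_a(1-p_a)$ at $\mathrm{Re}\,\theta$. For vector-valued $F$ and scalar $Q$, define

$$
\|F\|_\rho=\sup_{\mathcal S_\rho}(\|F\|+\|DF\|),\qquad|Q|_{a,\rho}=\sup_{\mathcal S_\rho}\frac{|Q|}{\omega_a}.
$$

**Lemma 9** There is an absolute constant $C_2\ge1$ with the following property. Let $0<r<\rho\le0.4$ and $\tau\in[0,1]$. If $F,F'$ are admissible and $Q$ is holomorphic on $\mathcal S_\rho$, then

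$$
\|Y[F]-Y[F']\|_{\rho-r}\le\frac{C_2\varepsilon}{r^2}\|F-F'\|_\rho,\qquad
|\mathcal LQ|_{a,\rho-r}\le\frac{C_2\varepsilon}{r^2}|Q|_{a,\rho}.
$$

**Proof** Put $b=\|F-F'\|_\rho$. By Lemma 7, $[V-V']\lesssim\sqrt\varepsilon\,b$. Hence both $s-s'$ and $DF[s]-DF'[s']$ have norm $\lesssim\varepsilon b$.

The difference of the second-order terms is

$$
\sum_\alpha D^2(F-F')[v_\alpha,v_\alpha]+\sum_\alpha D^2F'[v_\alpha-v'_\alpha,\,v_\alpha+v'_\alpha].
$$

On $\mathcal S_{\rho-r/2}$, Cauchy's estimate along complex lines bounds the bilinear norms of the components of $D^2(F-F')$ and $D^2F'$ by $2b/r$ and $1/r$, respectively. We apply Theorem 3 to each component and obtain $\|Y[F]-Y[F']\|\lesssim\varepsilon b/r$ there. One more Cauchy estimate proves the first inequality.

The weight $\omega_a$ changes by a factor of at most $e^{4\|u\|}$ when $\theta$ is replaced by $\theta+u$. Thus Cauchy's estimates also hold with this weight, up to absolute constants. On $\mathcal S_{\rho-r}$, the norms of $DQ$ and $D^2Q$ are therefore $\lesssim r^{-2}|Q|_{a,\rho}\,\omega_a$. Theorem 3 and $\|s\|\le36\varepsilon$ prove the second inequality. (QED)

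**Proof of Lemma 6** Put $k=\lfloor1/(800C_2\varepsilon)\rfloor$. For small $c_1$, we have $k\ge1$ and $2^{-k}\le2e^{-c_1/\varepsilon}$. Define

$$
\rho_j=0.3-0.1\sqrt{j/k}\qquad(0\le j\le k).
$$

Since $\rho_{j-1}-\rho_j\ge1/(20\sqrt{jk})$, we have

$$
C_2\varepsilon(\rho_{j-1}-\rho_j)^{-2}\le j/2.\tag{15}
$$

*Step 1: Iteration.* Starting from $F^0=0$, define

$$
F^{j+1}_\tau=\int_0^\tau Y[F^j_\sigma]\,d\sigma,\qquad
\gamma^{j+1}_\tau=\frac12\int_0^\tau\mathrm{tr}(AG^j_\sigma)\,d\sigma.
$$

Here $Y[F^j_\sigma]$ and $G^j_\sigma$ are formed from $F^j_\sigma$ with parameter $\sigma$. We prove by induction on $0\le j\le k$ that $F^{j+1}_\tau$ is admissible on $\mathcal S_{\rho_j}$ and

$$
\|\partial_\tau(F^{j+1}_\tau-F^j_\tau)\|_{\rho_j}\le200\varepsilon\,2^{-j}(j+1)\tau^j.\tag{16}
$$

For $j=0$, we have $\|Y[0]\|\le18\varepsilon$ on $\mathcal S_{0.4}$, and (16) follows from Cauchy's estimate. For $j\ge1$, integration of the preceding case gives

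$$
\|F^j_\tau-F^{j-1}_\tau\|_{\rho_{j-1}}\le200\varepsilon\,2^{-(j-1)}\tau^j.
$$

Then Lemma 9 and (15) give (16). In both cases, integration and summation yield

$$
\|F^{j+1}_\tau\|_{\rho_j}\le400\varepsilon\le1/50.
$$

By (10), $\Sigma F^{j+1}_\tau=\nabla\gamma^{j+1}_\tau$. Reality and invariance are preserved by the iteration. Thus $F^{j+1}_\tau$ is admissible.

From now on, let $F=F^k$. Its residual is $f=\partial_\tau(F^{k+1}-F^k)$. By (16), $\|f\|\le2^{-k}$ on $\mathcal S_{0.2}$.

*Step 2: The diagonal of $G$.* Let $Q$ be as in Lemma 8. It vanishes at $\tau=0$, where $G=\Sigma$. By (5), the absolute sum of row $a$ of $\Sigma$ is at most $3\omega_a$. Since $G=\Sigma M^{-1}$, Lemma 7 gives

$$
|Q|_{a,0.2}\lesssim N,\qquad|(Gf)_a|_{a,0.2}\lesssim N2^{-k}.
$$

Let $U_\tau$ be the integral over $[0,\tau]$ of the right side of (11). Cauchy's estimate gives $|U_\tau|_{a,0.15}\lesssim N^22^{-k}$.

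Define the linear operator $(\mathcal TX)_\tau=-\int_0^\tau\mathcal L_\sigma X_\sigma\,d\sigma$. By Lemma 9, (15) and induction,

$$
|(\mathcal T^jX)_\tau|_{a,\rho_j-0.15}\le2^{-j}\tau^j\sup_\sigma|X_\sigma|_{a,0.15}\qquad(0\le j\le k).
$$

Equation (11) says that $Q=\mathcal TQ+U$. Hence $Q=\mathcal T^kQ+\sum_{j<k}\mathcal T^jU$. For real $\theta$, we conclude that

$$
|G_{aa}-p_a(1-p_a)|\lesssim N^22^{-k}p_a(1-p_a).\tag{17}
$$

*Step 3: Real variables.* Set $\tau=1$ and $\gamma=\gamma^k_1$. For real $\theta$, the value of $\gamma$ depends only on $p(\theta)$, and $d\gamma=F\cdot dp$. Since $F$ is bounded, $\gamma$ extends to a Lipschitz function on $\mathcal P$.

At an interior point of $\mathcal P$, every tangent vector has the form $\Sigma u$. The second derivatives of $\mathrm{Ent}$ and $\gamma$ along this vector are $u^T\Sigma u$ and $u^T\Sigma\,DF\,u$, respectively. By (7), the latter is at most $\delta u^T\Sigma u$ in absolute value. This proves the convexity in (a).

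Put $T=\Phi^T\Sigma\Phi$. For any admissible map and real $\theta$, (7) shows that $T'=\Phi^T\Sigma R\Phi$ satisfies $0\preceq T'\preceq2T$. By (9), $\mathrm{tr}(AG_\sigma)=\mathrm{tr}\big(T'(I+\sigma T')^{-1}\big)$. Therefore

$$
0\le\gamma\le\frac12\int_0^1\mathrm{tr}\big(2T(I+2\sigma T)^{-1}\big)\,d\sigma=\frac12\log\det(I+2T)\le\log\det(I+T).
$$

This completes (a).

The function $\Gamma$ is strictly convex, and the entropy has infinite slope at the boundary. Thus the maximizer in (3) is unique and interior. It is characterized by the condition that $h-\log p-Ap-F$ is constant on each site.

It follows that (12) is a bijection of $\mathbb R^\Omega$, with maximizer $p(\theta)$. Its inverse is smooth by Lemma 7. Hence $\nabla W=p$ and $\nabla^2W=G$. For large $C_1$, (17) proves (b). (QED)

### 4.3 Convergence of the method

**Lemma 10** Under the assumptions of Lemma 6, put $\xi=N\eta\log q$. For every $h$,

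$$
|\log Z(h)-W(h)|\le\xi.\tag{18}
$$

Moreover, every probability measure $\nu$ on configurations satisfies

$$
\sum_i\mathrm{KL}(\nu_i\|\Pi^h_i)\le(1+2\delta+2\eta)\,\mathrm{KL}(\nu\|\Pi^h)+6N\xi,\tag{19}
$$

where the subscript $i$ denotes the marginal at site $i$.

**Proof** Let $y$ be a configuration on some of the sites. Let $Z_y(h)$ be the part of $Z(h)$ contributed by the extensions of $y$. Let $W_y(h)$ be the maximum in (3) restricted to those $p$ with $p_a=1$ for all $a\in y$. By compactness,

$$
W_y(h)=\lim_{r\to\infty}\{W(h+r1_y)-r|y|\}.
$$

Put $p=\nabla W(h)$, fix $a$, and set $u(r)=\partial_aW(h+re_a)$. By (4), $u$ increases from $p_a$ to $1$. Hence

$$
W_a(h)-W(h)=-\int_0^\infty(1-u)\,dr=-\int_{p_a}^1\frac{u(1-u)}{u'}\,\frac{du}u=\kappa_a\log p_a,\tag{20}
$$

where $|\kappa_a-1|\le\eta$. On each site, $\sum_ap_a^{1+\eta}\ge q^{-\eta}$ and $\sum_ap_a^{1-\eta}\le q^\eta$. Therefore

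$$
\Big|\log\sum_{a\in\Omega_i}e^{W_a(h)}-W(h)\Big|\le\eta\log q.
$$

Suppose that $y$ does not involve site $i$. We apply the last inequality at $h+r1_y$ and let $r\to\infty$. This gives

$$
\Big|\log\sum_{a\in\Omega_i}e^{W_{y\cup\{a\}}(h)}-W_y(h)\Big|\le\eta\log q.
$$

By Lemma 6(a), $\gamma$ vanishes at the vertices of $\mathcal P$. Thus $W_x=\log Z_x$ for complete configurations $x$. Downward induction gives $|W_y-\log Z_y|\le\xi$ for all $y$, and in particular (18). Together with (20), it also gives

$$
\log\Pi^h_i(a)\ge(1+\eta)\log p_a-2\xi.\tag{21}
$$

Let $\bar\nu\in\mathcal P$ be the vector of marginals of $\nu$. For every $h'$, nonnegativity of $\mathrm{KL}(\nu\|\Pi^{h'})$ and (18) imply

$$
\mathrm{KL}(\nu\|\Pi^h)\ge(h'-h)\cdot\bar\nu-W(h')+W(h)-2\xi.
$$

We take the supremum over $h'$ and use convex duality. Since $\Gamma-(1-\delta)\mathrm{Ent}$ is convex, we obtain

$$
\mathrm{KL}(\nu\|\Pi^h)+2\xi\ge\Gamma(\bar\nu)-\Gamma(p)-h\cdot(\bar\nu-p)\ge(1-\delta)\sum_i\mathrm{KL}(\nu_i\|p^i).
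$$

The Shannon entropy of $\nu_i$ is at most $\log q$. Thus (21) gives

$$
\mathrm{KL}(\nu_i\|\Pi^h_i)\le(1+\eta)\mathrm{KL}(\nu_i\|p^i)+3\xi.
$$

The last two inequalities prove (19). (QED)

Inequality (19) is entropic independence [9] with a small additive error. The first step below is the local-to-global argument of [9, 18], with this error retained.

**Proof of Theorem 4** We may take $\varepsilon=c_0/\log N$, so that $\eta=C_1N^{2-c_1/c_0}$. Put $\kappa=2\delta+2\eta$. For small $c_0$, Lemma 6 applies and $\kappa(1+\log N)\le1/2$ for all $N\ge2$.

*Step 1: Finite state spaces.* Let $\Pi=\Pi^h$ have $N$ sites, and let $\nu$ be any probability measure on configurations. Let $D_j$ be the relative entropy between the marginals of $\nu$ and $\Pi$ on $j$ sites, averaged over all sets of $j$ sites. Put $R_n=D_N-D_{N-n}$.

We condition both measures on $N-n$ sites and apply (19). Averaging over these sites and over their values under $\nu$, we obtain from the chain rule

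$$
n(R_n-R_{n-1})\le(1+\kappa)R_n+6N\xi\qquad(2\le n\le N).
$$

Moreover,

$$
\prod_{n=2}^N\Big(1-\frac{1+\kappa}n\Big)=\frac1N\prod_{l=1}^{N-1}\Big(1-\frac\kappa l\Big)\ge\frac1{2N}.
$$

It follows that $R_1\ge D_N/(2N)-6N^2\xi$. By convexity, $\mathrm{KL}(\nu P\|\Pi)\le D_{N-1}=D_N-R_1$. Iteration gives

$$
\mathrm{KL}(\nu P^t\|\Pi)\le e^{-t/(2N)}\mathrm{KL}(\nu\|\Pi)+12N^4\eta\log q.\tag{22}
$$

*Step 2: General state spaces.* Fix two initial states $x,x'$, and put

$$
T=\lceil C_3N\log N\rceil,\qquad q=\lceil16NT^2e^{N^2}\rceil.
$$

For each $i$, form a pool of $q$ labelled points. Its first two points are $x_i,x'_i$, and the others are independent samples from $\mu_i$. The uniform measures on the pools define a finite $\varepsilon$-model.

Since $e^{-N^2/2}\le w\le1$, a point mass has relative entropy at most $N\log q+N^2/2$ in this model. We choose $C_3$ large and then $c_0$ small. For a point mass, the right side of (22) at $t=T$ is then at most $1/(8N^2)$, for all $N\ge2$. By Pinsker's inequality, the finite chains started at $x$ and $x'$ are within distance $1/(2N)$ at time $T$. This holds for every choice of the pools.

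We now couple each finite chain with the original chain. An update can be performed by proposing points from $\mu_i$, or uniform labels from the pool, until one is accepted. A proposal is accepted with probability equal to $w$ at the proposed state. The number $L$ of proposals in $T$ steps of the original chain satisfies $\mathbb EL^2\le2T^2e^{N^2}$.

Attach an independent uniform label to each proposal, and reveal a pool point only when its label first occurs. As long as the labels are distinct and avoid the first two, the two chains can use the same proposals and decisions. The coupling therefore fails with probability at most $2\mathbb EL^2/q\le1/(4N)$. Consequently,

$$
\sup_{x,x'}\|P^T(x,\cdot)-P^T(x',\cdot)\|_{\rm TV}\le\frac1N.
$$

The left side is submultiplicative in time. Hence the left side of (1) is at most $N^{-\lfloor t/T\rfloor}$. This proves (1) with $C_0=2C_3$. (QED)

**Proof of Theorem 5** Put $\Lambda=\sum_j\log(1+\beta N\lambda_j)$. We first show that $Z=\int w\,d\mu^N$ is at least $e^{-\Lambda-1}$.

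At each site, take a pool of $q=N$ independent samples from $\mu$. Let $\widehat Z$ be the average of $w$ over the configurations of this finite model. Then $\mathbb E\widehat Z=Z$. By the choice of $c_0$, we have $\xi\le1/2$.

We evaluate (3) at $h=0$ and the uniform vector $p$. Lemma 6(a) and (18) give

$$
-\log\widehat Z\le\frac12|\Phi^Tp|^2+\log\det(I+\Phi^T\Sigma(p)\Phi)+\frac12 .
$$

The samples of $\phi_i$ are independent and centered, so $\mathbb E|\Phi^Tp|^2\le N\varepsilon/q\le1$.

The operator $\Phi^T\Sigma(p)\Phi$ is the sum of the empirical covariances of the pools. As an operator on the RKHS, its expectation is at most

$$
\beta N\int K(\cdot,y)\otimes K(\cdot,y)\,d\mu(y),
$$

whose nonzero eigenvalues are the nonzero $\beta N\lambda_j$. Concavity of $\log\det$ and of $\log$ now gives $-\log Z\le\Lambda+1$.

On the set where (2) fails, $w\le e^{-\Lambda-1-r}$. This set therefore has $\Pi$-measure at most $e^{-r}$. Theorem 4 completes the proof. (QED)

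## 5. Sharpness and examples

### 5.1 Lower temperatures

The energy is a convex function of the empirical measure. One might therefore expect Theorem 4 to hold for a small constant $\varepsilon$. The next theorem shows that it does not.

**Theorem 11** For all sufficiently large $N$ and every $\beta\ge400/\log N$, there are a finite probability space $(E,\mu)$ and a kernel as in Definition 1 such that Algorithm 1 satisfies

$$
\sup_x\|P^t(x,\cdot)-\Pi\|_{\rm TV}>\frac14\qquad\text{for all }t\le\exp(N^{1/4}).
$$

**Proof** Put $\beta_0=400/\log N$, $\ell=\lfloor N^{1/6}\rfloor$ and $n=\ell^2$. Let $e_1,\dots,e_n$ be orthonormal, and let $e_0=(e_1+\dots+e_n)/\ell$, which is a unit vector. Define

$$
E=\{0,\dots,n\}\times\{-1,0,1\},\qquad K((j,\sigma),(j',\sigma'))=\frac{\beta_0}\beta\,\sigma\sigma'\,e_j\cdot e_{j'}.
$$

Under $\mu$, the type $j$ is uniform. The sign $\sigma$ is independent of it, with probabilities $1/4,1/2,1/4$. Then $m_\mu=0$.

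Let $N_j$ be the number of nodes of type $j$, and let $X_j$ be the sum of their signs. We have

$$
w=\exp\Big(-\frac{\beta_0}2\sum_{j=1}^n(X_j+X_0/\ell)^2\Big).
$$

Under $\mu^N$, given the counts, the $X_j$ are independent with distributions $b_{N_j}$, where $b_m(k)=4^{-m}\binom{2m}{m+k}$. Thus the conditional integral of $w$ over $\{X_0=k\}$ is

$$
b_{N_0}(k)\prod_{j=1}^nz_{N_j}(k/\ell),\qquad z_m(u)=\sum_{l\in\mathbb Z}b_m(l)e^{-\beta_0(l+u)^2/2}.\tag{23}
$$

The product formula for binomial coefficients gives $1-k^2/m\le b_m(k)/b_m(0)\le1$. Poisson summation gives

$$
\sum_{l\in\mathbb Z}e^{-\beta_0(l+u)^2/2}=\sqrt{2\pi/\beta_0}\,\Big(1+2\sum_{l\ge1}\chi^{l^2}\cos2\pi lu\Big),
$$

where $\chi=e^{-2\pi^2/\beta_0}=N^{-\pi^2/200}\ge N^{-1/20}$. For $m\ge\sqrt N$ and $u\in[1/4,3/4]$, it follows that

$$
\frac{z_m(u)}{z_m(1)}\le\frac{1+O(\chi^4)}{1+2\chi-O(1/(\beta_0m))}\le e^{-\chi}.\tag{24}
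$$

Call the counts *regular* if all $N_j\ge\sqrt N$. By Chernoff's bound, they are irregular with $\mu^N$-probability at most $\exp(-N^{2/3}/10)$.

For regular counts, $b_{N_0}(\ell)\ge1/N$ and $z_{N_j}(1)\ge b_{N_j}(-1)\ge1/N$, because $b_m(0)\ge1/(2\sqrt m)$. Hence the integral of $w$ over $\{X_0=\ell\}$ is at least $N^{-n-1}/2$.

Let $\mathcal B=\{\ell/4\le X_0\le3\ell/4\}$. By (23) and (24),

$$
\frac{\Pi(\mathcal B)}{\Pi(X_0=\ell)}\le Ne^{-\chi n}+2N^{n+1}e^{-N^{2/3}/10}\le e^{-2N^{1/4}}.
$$

The last inequality uses $\chi n\ge N^{17/60}/2$ and $n\le N^{1/3}$.

By symmetry, the set $\mathcal U=\{X_0\ge\ell/4\}$ has $\Pi$-measure at most $1/2$. An exchange changes $X_0$ by at most $2$, so the chain can leave $\mathcal U$ only from $\mathcal B$.

Start the chain from $\Pi(\cdot\mid\mathcal U)$. At every time, its distribution is at most $\Pi/\Pi(\mathcal U)$. It therefore leaves $\mathcal U$ within $t$ steps with probability at most $te^{-2N^{1/4}}$. For $t\le\exp(N^{1/4})$, its distance from $\Pi$ is at least $1/2-e^{-N^{1/4}}>1/4$. (QED)

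### 5.2 Errors for concrete kernels

We take $\beta=c_0/(4\log N)$, $t=\lceil2C_0N\log N\rceil$ and $r=\log N$. Then (2) holds with probability at least $1-2/N$.

*Arbitrary kernels.* Since $\sum_j\lambda_j\le1$, we obtain

$$
g_\mu(x^{(t)})\le\frac2N+O\Big(\frac{\log^2N}{N^2}\Big).
$$

Thus the order proved in [1] is always retained.

*Gaussian kernel.* Let $K(y,y')=\exp(-|y-y'|^2/2)$ on a bounded set $E\subset\mathbb R^d$, with any $\mu$. We truncate the Taylor series of $e^{y\cdot y'}$ at degree $O(\log N)$. This writes $K$ as a kernel of rank $O(\log^dN)$ plus a positive semidefinite remainder of trace at most $1/N$. The sum in (2) is therefore $O(\log^{d+1}N)$, and

$$
g_\mu(x^{(t)})^{1/2}=O\Big(\frac{(\log N)^{1+d/2}}N\Big).
$$

The constant depends on $d$ and $E$. For the square used in the experiments of [1], the worst-case error is $O(N^{-1}\log^2N)$.

*Polynomial eigenvalue decay.* If $\lambda_j\le j^{-\alpha}$ with fixed $\alpha>1$, the sum in (2) is $O((\beta N)^{1/\alpha})$. Hence

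$$
g_\mu(x^{(t)})=O\big(N^{-2+1/\alpha}(\log N)^{1-1/\alpha}\big).
$$

No equal-weight rule improves this power of $N$ uniformly over the class. Indeed, take $n=\lfloor(2N)^{1/\alpha}\rfloor$ atoms of mass $1/(2N)$ with orthonormal features. Put the remaining mass at a point with feature zero. Then $\lambda_j\le j^{-\alpha}$. Each of the $n$ atoms receives a multiple of $1/N$ as its weight, so every choice of nodes has $g_\mu\ge n/(4N^2)$.

### 5.3 Ising models

Consider the measure on $\{-1,1\}^N$ proportional to $\exp(\frac12\sigma^TJ\sigma+h\cdot\sigma)$, where $J$ is symmetric with zero diagonal.

**Corollary 12** If $\lambda_{\max}(J)\le c_0/\log N$, then the heat-bath chain satisfies (1) for every $h$. For all sufficiently large $N$, there is a matrix $J$ with $\lambda_{\max}(J)\le100/\log N$ for which the conclusion of Theorem 11 holds with $h=0$.

**Proof** The matrix $\lambda_{\max}(J)I-J$ is the Gram matrix of vectors $a_i$ with $|a_i|^2=\lambda_{\max}(J)$. We apply Theorem 4 with $\phi_i(\sigma_i)=\sigma_ia_i$ and $\mu_i(\sigma_i)\propto e^{h_i\sigma_i}$.

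For the second statement, we use the notation of the proof of Theorem 11. Form groups $j=0,\dots,n$ of $2m$ spins each, where $m=\lfloor N/(2n+2)\rfloor$. Put $a_i=\frac12\sqrt{\beta_0}\,e_j$ for spins in group $j$, and $a_i=0$ for the remaining spins. Set $J_{il}=-a_i\cdot a_l$ for $i\ne l$. Then $\lambda_{\max}(J)\le\beta_0/4$.

Let $X_j$ be half the sum of the spins in group $j$. Under the uniform measure, the $X_j$ are independent with distribution $b_m$, and the Gibbs weight is proportional to $w$. The proof of Theorem 11 now applies with all $N_j=m$. (QED)

The conditions of [8, 9] allow a largest eigenvalue of constant size but bound the whole spectrum. Corollary 12 restricts the largest eigenvalue more strongly and makes no further assumption on the negative eigenvalues.

## 6. Conclusion

In this paper, we analyzed a randomized version of the point-exchanging method of [1]. For every kernel and measure as in Definition 1, it mixes in $O(N\log N)$ exchanges when $\beta\le c_0/(4\log N)$. This range is optimal up to a constant factor for a guarantee that covers all such kernels. With the same order of exchanges as in [1], the worst-case error for the Gaussian kernel on a bounded domain is $N^{-1}$ up to logarithmic factors, with high probability.

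The constants in the proof are far from practical values, and each exchange is assumed to be drawn exactly. The kernels in Theorem 11 depend on $N$, so a particular fixed kernel may still mix rapidly at lower temperatures.
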